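\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Uniqueness of the natural derivative on $[0,n]$\\ and a sharp inequality for perfect transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study difference operators on $\Z$ formed by taking, at each site, a convex
combination of the left and right differences. Hillion, Johnson and Yu found one
such operator, $\nabla_n$, whose transport equation moves a point mass from $0$ to
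$n$ through probability measures. We prove that on $[0,n]$ there is no other, even
if the intermediate measures on $[0,n]$ are allowed to be signed. The proof rests
on a sharp inequality, with all its equality cases, for the entries of any complex
tridiagonal matrix $A$ of size $n+1$ such that $e^A$ sends the first basis vector
to a multiple of the last. We also deduce that every such matrix has operator norm
at least $n$. The operator $\nabla_n$ provides one of norm at most $n+1$, whereas
the skew-Hermitian ones of quantum state transfer need norm $\pi n/2$.
\end{abstract}

\section{Introduction and main results}

On the real line, the derivative can be recognized by what it does to measures:
its flow translates them. On the integers there are many candidates for a
derivative, since at every site we may mix the differences
$\nabla^l f(k) = f(k)-f(k-1)$ and $\nabla^r f(k) = f(k+1)-f(k)$ in any proportion.
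Hillion, Johnson and Yu \cite{HJY} proposed to choose between these candidates by
asking which of them can translate a point mass. Throughout, $n \geq 1$ is a fixed
integer.

\begin{defi}[\cite{HJY}] \label{def:problem}
A spatial derivative on $\Z$ is an operator of the form
$$ (\nabla f)(k) = \alpha_k (\nabla^l f)(k) + (1-\alpha_k)(\nabla^r f)(k),
\qquad \alpha_k \in [0,1].$$
It solves the $n$-translation problem if there are probability measures
$(\mu_t)_{t \in [0,1]}$ on $\Z$ with $\mu_0 = \delta_0$, $\mu_1 = \delta_n$ and
\begin{equation} \label{eq:transport}
\frac{\partial}{\partial t} \sum_{k \in \Z} f(k) \mu_t(k)
= n \sum_{k \in \Z} (\nabla f)(k) \mu_t(k)
\qquad \mbox{for all bounded $f$.}
\end{equation}
\end{defi}

They showed that the choice $\alpha_k = k/n$ on $[0,n]$, which defines the
\emph{natural derivative} $\nabla_n$, solves this problem with the binomial
measures $b_{n,t}(k) = \binom{n}{k} t^k(1-t)^{n-k}$. For a general spatial
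derivative they reduced the problem to the transcendental system
$\exp(n\nabla^*)\delta_0 = \delta_n$, together with a positivity condition, where
$\nabla^*$ is the adjoint with respect to counting measure. They did not determine
which coefficients satisfy it. Our first result answers this question for every
$n$, and shows that the positivity condition is not needed.

\begin{thm} \label{thm:unique} \mbox{ }
\begin{enumerate}
\item \label{part:prob}
A spatial derivative solves the $n$-translation problem if and only if
$\alpha_k = k/n$ for $0 \leq k \leq n$. In that case $\mu_t = b_{n,t}$.
\item \label{part:signed}
More generally, let
$(\nabla f)(k) = \alpha_k (\nabla^l f)(k) + \beta_k (\nabla^r f)(k)$ on
$\{0,\ldots,n\}$, where $\alpha_k, \beta_k \geq 0$, $\alpha_k + \beta_k \leq 1$ and
$\alpha_0 = \beta_n = 0$. If $\exp(T\nabla^*)\delta_0 = \delta_n$ for some
$0 < T \leq n$, then $T = n$ and $\nabla = \nabla_n$. No sign condition is placed on
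the intermediate measures $\exp(t \nabla^*)\delta_0$.
\end{enumerate}
\end{thm}

Secondly, we show that $\nabla_n$ is extremal in a much larger class of operators,
with no conservation of mass, symmetry or reality assumed. Write $e_0,\ldots,e_n$
for the standard basis of $\mathbb{C}^{n+1}$, and put
$$ c_k = k(n+1-k), \qquad M = \sum_{k=1}^n c_k = \frac{n(n+1)(n+2)}{6}
= \frac12 \sum_{k=0}^n (2k-n)^2. $$

\begin{defi} \label{def:transfer}
A transfer matrix is a complex tridiagonal matrix $A = (A_{ij})_{0 \leq i,j \leq n}$
such that $e^A e_0$ is a multiple of $e_n$. We write $d_k = A_{kk}$ for its diagonal
entries, $\bar d$ for their average, and $q_k = -A_{k,k-1}A_{k-1,k}$ for
$1 \leq k \leq n$. We measure the diagonal and the off-diagonal parts by
$$ \rho(A) = \left( \frac{1}{2M} \sum_{k=0}^n \big( \Real (d_k - \bar d) \big)^2
\right)^{1/2}, \qquad
G(A) = \prod_{k=1}^n \left( \frac{|q_k|}{c_k} \right)^{c_k/(2M)}. $$
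\end{defi}

For example, $n \nabla_n^*$ is a transfer matrix with $d_k = 2k-n$ and $q_k = c_k$,
so that $\rho = G = 1$. The function
$\lambda \coth \lambda = 1 + \sum_{j \geq 1} 2\lambda^2/(\lambda^2 + j^2\pi^2)$
increases from $0$ to $\infty$ as $\lambda^2$ runs through $[-\pi^2/4,\infty)$.
We may therefore define a function $\gamma$ on $[0,\infty)$ by
\begin{equation} \label{eq:gamma}
\gamma(\rho) = \frac{\lambda}{\sinh \lambda}, \qquad \mbox{where }
\lambda \coth \lambda = \rho \mbox{ and } \lambda^2 \geq -\pi^2/4.
\end{equation}
Formulas at $\lambda = 0$ are read as limits. Thus $\gamma(0) = \pi/2$ and
$\gamma(1) = 1$.

\begin{thm} \label{thm:transfer}
Every transfer matrix $A$ satisfies, with $\rho = \rho(A)$,
\begin{equation} \label{eq:sharp}
G(A) \geq \gamma(\rho).
\end{equation}
Equality holds if and only if
\begin{equation} \label{eq:extremal}
d_k = \bar d + \rho\,(2k-n) \quad \mbox{and} \quad q_k = \gamma(\rho)^2 c_k
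\qquad \mbox{for all $k$.}
\end{equation}
Transfer matrices of this form exist for every $\rho \geq 0$.
\end{thm}

Theorem \ref{thm:unique} will follow from the fact that, among the operators it
concerns, only $\nabla_n$ has large enough entries to satisfy (\ref{eq:sharp}).
The same inequality gives a speed limit for time-independent nearest-neighbour
linear flows on $[0,n]$, which $\nabla_n$ attains up to an additive error of one.

\begin{thm} \label{thm:norm}
Every transfer matrix has $\ell^2$ operator norm $\|A\| \geq n$. A diagonal
conjugate of $n\nabla_n^*$ is a transfer matrix of norm at most $n+1$.
\end{thm}

Binomial interpolation has become a standard tool in discrete optimal transport;
see for example \cite{GRST}. Hillion and Johnson \cite{HJ} based their discrete
Benamou--Brenier formula on a version of Equation (\ref{eq:transport}) in which
$\alpha_k$ may depend on time. In their terminology, Theorem \ref{thm:unique} says
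that the binomial path is the only constant velocity path from $\delta_0$ to
$\delta_n$ whose coefficients do not depend on time.

When $A = -iH$ with $H$ Hermitian, Definition \ref{def:transfer} describes perfect
state transfer along a quantum spin chain. The gaps between consecutive eigenvalues
of $H$ must then be odd multiples of $\pi$ (see \cite{Kay}), so
$\|A\| \geq \pi n/2$. Equality holds for the Krawtchouk chain of Christandl, Datta,
Ekert and Landahl \cite{CDEL}, which is the case $\rho = 0$ of
(\ref{eq:extremal}). Yung \cite{Yung} showed that this chain also minimizes the
largest coupling among Hermitian chains. That non-Hermitian evolutions can be
faster is known from the two-level example of \cite{BBJM}. The family
(\ref{eq:extremal}) is also known: versions of it appear as $PT$-symmetric chains
in \cite{ZJS}, and its flows are the generalized Bernstein polynomials of
\cite{MN}. Recently Derevyagin et al.\ \cite{Der} characterized perfect transfer
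for a class of real mirror-symmetric non-Hermitian chains, whose spectra again lie
in arithmetic progressions. The eigenvalues of a general transfer matrix obey no
such restriction (indeed $\nabla_n$ is nilpotent), and we know of no earlier sharp
bound in this generality. Theorem \ref{thm:norm} shows that, for long chains of
given operator norm, giving up Hermiticity gains asymptotically a factor $\pi/2$ in
speed and no more.

The proof of Theorem \ref{thm:transfer} uses the classical fact that the Hankel
determinants $\tau_k$ of a matrix entry of $e^{tA}$ solve the Toda equations. For
real spectra, the solutions that arise here are those studied by O'Connell
\cite{OC}, and they are regular at positive times. For complex spectra the $\tau_k$
can vanish, and then the Toda flow blows up (see \cite{KS}). The theory of
Bernstein bases of exponential polynomials \cite{AKR} excludes such zeros by an
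extended Chebyshev hypothesis, which is not part of the translation problem. We
observe instead that the functions $\log|\tau_k|$ always form a \emph{subsolution}
of a system with a maximum principle, for which zeros are harmless. This way of
treating zeros is modelled on Ahlfors' proof of the Schwarz lemma \cite{Ahl}.

Equal spacing of the sites matters in Part \ref{part:signed} of Theorem
\ref{thm:unique}. Example \ref{exa:grid} shows that on four unequally spaced points
there can be arbitrarily many derivatives which translate one endpoint to the other
through signed measures. We do not know the exact value, between $n$ and $n+1$, of
the least norm in Theorem \ref{thm:norm}.

In Section \ref{sec:translate} we deduce Theorem \ref{thm:unique} from Theorem
\ref{thm:transfer} and give this example. Section \ref{sec:transfer} contains the
proof of Theorem \ref{thm:transfer}, and Section \ref{sec:norm} that of Theorem
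\ref{thm:norm}.

\section{Uniqueness in the translation problem} \label{sec:translate}

We begin with two elementary facts. The first shows that $G(A) > 0$.

\begin{lem} \label{lem:nonzero}
A transfer matrix has $q_k \neq 0$ for $1 \leq k \leq n$.
\end{lem}
\begin{proof}
Since $e^A$ is invertible, $e^A e_0 = \kappa e_n$ with $\kappa \neq 0$. If
$A_{k,k-1} = 0$, then the span of $e_0,\ldots,e_{k-1}$ is invariant under $A$, and so
contains $e^A e_0$, which is impossible. If $A_{k-1,k} = 0$, then the span of
$e_k,\ldots,e_n$ is invariant, and so contains $e^{-A}e_n = e_0/\kappa$, which is
also impossible.
\end{proof}

\begin{lem} \label{lem:tangent}
For all $\rho \geq 0$ we have $\log \gamma(\rho) \geq (1-\rho^2)/4$.
\end{lem}
\begin{proof}
By (\ref{eq:gamma}), $\rho^2 = \lambda^2 + \gamma^2$ and
$1/\gamma = \prod_{j \geq 1} \big(1 + \lambda^2/(j\pi)^2\big) \leq e^{\lambda^2/6}$,
all the factors being positive. Hence
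$6 \log \gamma \geq \gamma^2 - \rho^2 \geq 1 + 2\log\gamma - \rho^2$.
\end{proof}

We have $2M\rho(A)^2 \leq \sum_k |d_k|^2$. Theorem \ref{thm:transfer} and Lemma
\ref{lem:tangent} therefore imply that every transfer matrix satisfies
\begin{equation} \label{eq:tangent}
\frac14 \sum_{k=0}^n \left( |d_k|^2 - (2k-n)^2 \right)
+ \sum_{k=1}^n c_k \log \frac{|q_k|}{c_k} \geq 0.
\end{equation}
For a difference operator, the left side splits into one term for each site.

\begin{proof}[{\bf Proof of Theorem \ref{thm:unique}}]
{\bf Part \ref{part:signed}:}
Put $\ell_k = T\alpha_k$ and $r_k = T\beta_k$, so that $\ell_k + r_k \leq n$ and
$\ell_0 = r_n = 0$. The transfer matrix $A = T\nabla^*$ has entries
$$ A_{k,k-1} = r_{k-1}, \qquad A_{kk} = \ell_k - r_k, \qquad A_{k-1,k} = -\ell_k. $$
Thus $q_k = r_{k-1}\ell_k$, and by Lemma \ref{lem:nonzero} the numbers
$\ell_1,\ldots,\ell_n$ and $r_0,\ldots,r_{n-1}$ are positive. Since
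$$ \log \frac{q_k}{c_k} = \log \frac{\ell_k}{k} + \log \frac{r_{k-1}}{n-(k-1)}, $$
inequality (\ref{eq:tangent}) reads $\sum_{k=0}^n \Psi_k \geq 0$, where
$$ \Psi_k = \frac{(\ell_k - r_k)^2 - (2k-n)^2}{4} + c_k \log \frac{\ell_k}{k}
+ c_{k+1} \log \frac{r_k}{n-k}. $$
Here and below, a logarithm with coefficient zero is omitted. Using
$c_k = k(n-k) + k$ and $c_{k+1} = k(n-k) + (n-k)$, we rearrange this as
\begin{eqnarray*}
\Psi_k & = & \left[ \frac{(\ell_k + r_k)^2 - n^2}{4} \right]
+ \left[ k(n-k) \log \frac{\ell_k r_k}{k(n-k)} - \ell_k r_k + k(n-k) \right] \\
& & + \left[ k \log \frac{\ell_k}{k} + (n-k) \log \frac{r_k}{n-k} \right].
\end{eqnarray*}
The first bracket is at most zero. The second vanishes for $k = 0$ and $k = n$, and
is otherwise at most zero because $\log x \leq x-1$. For the same reason the third
is at most $\ell_k + r_k - n \leq 0$, and it vanishes only if $\ell_k = k$ and
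$r_k = n-k$. As the sum of the $\Psi_k$ is non-negative, these equalities hold for
every $k$. Then $n = \ell_k + r_k \leq T$, so $T = n$ and $\nabla = \nabla_n$.

{\bf Part \ref{part:prob}:}
By \cite[Proposition 2.3]{HJY}, if a spatial derivative solves the $n$-translation
problem then $\alpha_0 = 0$, $\alpha_n = 1$, and every $\mu_t$ is supported on
$\{0,\ldots,n\}$. Equation (\ref{eq:transport}) then gives
$\mu_t = \exp(nt\nabla^*)\delta_0$, and Part \ref{part:signed} applies with
$\beta_k = 1-\alpha_k$ and $T = n$. The converse, and the identity
$\exp(nt\nabla_n^*)\delta_0 = b_{n,t}$, are \cite[Theorem 1.2]{HJY}.
\end{proof}

\begin{exa} \label{exa:grid}
On a finite subset of $\re$, define a derivative by mixing the left and right
difference quotients with weights $\alpha_k$ and $1-\alpha_k$. Take $\omega > 0$
with $\tan \omega > \omega$, and put
$$ T = 2\omega, \qquad \xi = \frac{T - \sin T}{1-\cos T}, \qquad
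\alpha = 1 - \xi \cot \omega = \frac{1 - \omega \cot \omega}{\sin^2 \omega}. $$
Then $0 < \alpha < 1$, and $h := T - 2\xi$ equals $\alpha \sin T > 0$. Consider the
sites $0 < \xi < T-\xi < T$, labelled $0,1,2,3$, with weights
$(\alpha_0,\ldots,\alpha_3) = (0,\alpha,1-\alpha,1)$.

Let $\psi(t) = (t - \sin t)/(T - \sin T)$. For $0 \leq t \leq T$, let $\mu_t$ be the
signed measure with $\mu_t(3) = \psi(t)$, $\mu_t(0) = \psi(T-t)$, total mass $1$ and
mean $t$. It starts and ends at the point masses at the two endpoints. Expanding
$\sin(T-t)$ gives
$$ h\,\mu_t(2) = t - \xi + \xi\psi(T-t) - (T-\xi)\psi(t)
= \sin T \, \big( \xi \psi'(t) - \psi(t) \big). $$
Hence $\xi\,\partial_t \mu_t(3) = \mu_t(3) + \alpha \mu_t(2)$, which is the equation
$\partial_t \mu_t = \nabla^* \mu_t$ at the last site. The equation at the first site
follows from the symmetry $\mu_t(k) = \mu_{T-t}(3-k)$. It also holds when tested
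against affine functions, and therefore it holds at all four sites.

Up to scale, the set of sites depends only on $h/T$, and this tends to zero as
$\omega$ increases to any odd multiple of $\pi/2$. By continuity, for any $m$, every
sufficiently small positive value of $h/T$ arises from at least $m$ values of
$\omega$. The corresponding weights are distinct, because the rescaled flows
$s \mapsto \psi(Ts)$ are distinct. For $\omega > \pi$ the flow is not positive, since
$\mu_{2\pi}(2) < 0$.
\end{exa}

\section{Proof of the transfer inequality} \label{sec:transfer}

Subtracting $\bar d$ times the identity from $A$ changes neither the transfer
property nor $\rho(A)$ and $G(A)$. In this section we therefore assume that $A$ is a
transfer matrix of trace zero, and we write $\rho = \rho(A)$.

Let $V$ be the space of real sequences $y = (y_0,\ldots,y_{n+1})$ with
$y_0 = y_{n+1} = 0$. Write $\Delta y_k = y_{k-1} - 2y_k + y_{k+1}$, and equip $V$ with
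the scalar product
$$ B(y,z) = \sum_{k=0}^n (y_{k+1}-y_k)(z_{k+1}-z_k) = -\sum_{k=1}^n y_k\, \Delta z_k. $$
The sequence $c = (c_k)$ lies in $V$ and has $\Delta c_k = -2$, so
\begin{equation} \label{eq:Bc}
B(c,y) = -\sum_{k=1}^n c_k\, \Delta y_k = 2 \sum_{k=1}^n y_k, \qquad B(c,c) = 2M.
\end{equation}
Dots denote derivatives in a real variable $s$. We use the Toda equations in the
form
\begin{equation} \label{eq:toda}
\ddot y_k = -c_k e^{\Delta y_k}, \qquad 1 \leq k \leq n.
\end{equation}
For $n = 1$ this is the scalar equation $\ddot U = -e^{-2U}$. With $\lambda$ as in
(\ref{eq:gamma}), one solution of the scalar equation on $(0,1]$ is
\begin{equation} \label{eq:Ustar}
U_*(s) = \log \frac{\sinh \lambda s}{\lambda}, \qquad \mbox{for which} \quad
U_*(1) = -\log \gamma(\rho), \quad \dot U_*(1) = \rho,
\end{equation}
and $U_*(s) = \log s + o(1)$ as $s \to 0$. For general $n$, the path
$s \mapsto U_*(s)\,c$ solves (\ref{eq:toda}).

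\begin{defi}
Let $0 < \eps < 1$. A subsolution on $[\eps,1]$ is a family of continuous functions
$x_k : [\eps,1] \to [-\infty,\infty)$, finite at $s = 1$, with $x_0 = x_{n+1} = 0$,
such that for $1 \leq k \leq n$ the function $x_k$ is $C^2$ and satisfies
$\ddot x_k \geq -c_k e^{\Delta x_k}$ wherever it is finite. Here $e^{-\infty} = 0$.
\end{defi}

The first step attaches a subsolution to $A$. The transfer property fixes its
behaviour at $s = 0$, and the entries of $A$ can be read off at $s = 1$.

\begin{prop} \label{prop:sub}
There is a family $x = (x_k)$ on $(0,1]$, which is a subsolution on every
$[\eps,1]$, such that
\begin{enumerate}
\item $x_k(s) = c_k \log s + o(1)$ as $s \to 0$;
\item $\frac1M \sum_k x_k(1) = -\log G(A)$;
\item the vector $p = \dot x(1) \in V$ satisfies $B(p,p) = 2M\rho^2$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\Phi(s) = e_0^T e^{(1-s)A} e_0$, and define $\tau_0 = 1$ and
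$$ \tau_k(s) = (-1)^{k(k-1)/2} \det \big( \Phi^{(i+j)}(s) \big)_{0 \leq i,j < k},
\qquad 1 \leq k \leq n+1. $$
The Desnanot--Jacobi identity, applied to the last two rows and columns of the
matrix defining $\tau_{k+1}$, gives the classical relation
\begin{equation} \label{eq:bilinear}
\tau_k \ddot\tau_k - \dot\tau_k^2 = -\tau_{k-1}\tau_{k+1}, \qquad 1 \leq k \leq n.
\end{equation}

We first evaluate at $s = 1$. We have
$\Phi^{(i+j)}(s) = (-1)^{i+j} (e_0^T A^i)\, e^{(1-s)A} (A^j e_0)$. The vectors
$A^j e_0$ and $e_0^T A^j$ are supported on $\{0,\ldots,j\}$, and the product of their
$j$th entries is $(-1)^j q_1 \cdots q_j$. The Hankel matrix thus factors through two
triangular matrices, and
$$ \tau_k(s) = \Big( \prod_{j=1}^{k-1} q_1 \cdots q_j \Big)
\det \big( (e^{(1-s)A})_{ij} \big)_{0 \leq i,j < k}. $$
By Lemma \ref{lem:nonzero}, $\tau_k(1) \neq 0$. Moreover
$\dot\tau_k(1)/\tau_k(1) = -(d_0 + \cdots + d_{k-1})$, and $\tau_{n+1}$ is constant
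since $A$ has trace zero. Writing $R_k = \tau_{k-1}\tau_{k+1}/\tau_k^2$, we obtain
\begin{equation} \label{eq:Rk}
R_k(1) = q_k, \qquad \dot R_k(1)/R_k(1) = d_{k-1} - d_k.
\end{equation}

Next we expand at $s = 0$. Since $e^A e_0 = \kappa e_n$ with $\kappa \neq 0$,
$$ \Phi(s) = \kappa\, e_0^T e^{-sA} e_n
= \kappa\, A_{01}A_{12} \cdots A_{n-1,n} \frac{(-s)^n}{n!} + O(s^{n+1}) $$
has a zero of order exactly $n$. Each $\Phi^{(i+j)}(s)$ is therefore $s^{n-i-j}$
times an entire function. Taking these powers out of the rows and columns gives
$\tau_k(s) = s^{c_k}\theta_k(s)$ with $\theta_k$ entire, because
$kn - k(k-1) = c_k$. The coefficient of $s^{2c_k-2}$ in (\ref{eq:bilinear}) yields
\begin{equation} \label{eq:theta}
\theta_{k-1}(0)\,\theta_{k+1}(0) = c_k\, \theta_k(0)^2.
\end{equation}
Since $\theta_0(0)$ and $\theta_1(0)$ are non-zero, so is every $\theta_k(0)$.

Now set $x_k(s) = \log |\tau_k(s)/\theta_k(0)|$. Then $x_0 = x_{n+1} = 0$, and the
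first assertion holds. Wherever $\tau_k \neq 0$, Equations (\ref{eq:bilinear}) and
(\ref{eq:theta}) give
\begin{equation} \label{eq:subsol}
\ddot x_k = -\Real R_k \geq -|R_k| = -c_k e^{\Delta x_k},
\end{equation}
so $x$ is a subsolution. By (\ref{eq:Rk}) we have
$\Delta x_k(1) = \log(|q_k|/c_k)$, and the second assertion follows from
(\ref{eq:Bc}). The third holds because $p_{k+1} - p_k = -\Real d_k$.
\end{proof}

The value $-\infty$ can occur even when every $q_k$ is positive. In Example
\ref{exa:grid} with $\omega > \pi$, the matrix $T\nabla^*$ has $\Phi(s) = \psi(Ts)$
and $\tau_2(2\pi/T) = 0$. The following maximum principle is unaffected by this.

\begin{lem} \label{lem:compare}
Let $x$ be a subsolution and $y$ a $V$-valued solution of (\ref{eq:toda}) on
$[\eps,1]$, with $\dot x_k(1) \leq \dot y_k(1)$ for all $k$. Then for all $k$ and
$s \in [\eps,1]$,
$$ x_k(s) - y_k(s) \leq \max_{0 \leq j \leq n+1} \big( x_j(\eps) - y_j(\eps) \big). $$
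\end{lem}
\begin{proof}
The difference $z = x-y$ attains a finite maximum $m$ on
$\{0,\ldots,n+1\} \times [\eps,1]$. Suppose that $m$ exceeds the stated bound, which
is non-negative, and choose a maximizing pair $(k,s)$ with $k$ as small as possible.
Then $1 \leq k \leq n$ and $s > \eps$. Also $z_{k-1}(s) < m$ and $z_{k+1}(s) \leq m$,
so $\Delta x_k(s) < \Delta y_k(s)$. As $x_k(s)$ is finite,
$$ \ddot z_k(s) \geq c_k \big( e^{\Delta y_k(s)} - e^{\Delta x_k(s)} \big) > 0. $$
Furthermore $\dot z_k(s) = 0$. This is clear if $s < 1$, while if $s = 1$ maximality
gives $\dot z_k(1) \geq 0$ and the hypothesis gives the reverse inequality. Hence
$z_k > m$ immediately to the left of $s$, a contradiction.
\end{proof}

We next construct a solution to compare with.

\begin{lem} \label{lem:exist}
For every $p \in V$ and $0 < \eps < 1$, Equation (\ref{eq:toda}) has a $V$-valued
solution on $[\eps,1]$ with $y(\eps) = (\log \eps)\, c$ and $\dot y(1) = p$.
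\end{lem}
\begin{proof}
Define $F(y) \in V$ by $F_k(y) = c_k e^{\Delta y_k}$ for $1 \leq k \leq n$. On the set
of $y \in H^1([\eps,1];V)$ with the given value at $\eps$, the functional
$$ \int_\eps^1 \Big( \frac12 B(\dot y - p, \dot y - p) + \sum_{k=1}^n F_k(y) \Big)\, ds $$
is convex, continuous and coercive, so it has a minimizer $y$. For every
$\zeta \in H^1([\eps,1];V)$ with $\zeta(\eps) = 0$, the first variation
$\int_\eps^1 \big( B(\dot y - p, \dot\zeta) - B(F(y),\zeta) \big)\, ds$ vanishes.
This means that $\dot y(s) = p + \int_s^1 F(y(r))\, dr$, as required.
\end{proof}

The key step is to replace this solution by a solution of the scalar equation.
Jensen's inequality compares their positions, and conservation of energy compares
their final velocities.

\begin{prop} \label{prop:average}
Let $y$ be as in Lemma \ref{lem:exist}, with $B(p,p) = 2M\rho^2$, and put
$u = \frac1M \sum_k y_k$. There is a solution $U$ of $\ddot U = -e^{-2U}$ on
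$[\eps,1]$ such that $U(\eps) = \log \eps$, $|\dot U(1)| \leq \rho$, and $U - u$ is
non-negative and non-decreasing.
\end{prop}
\begin{proof}
By (\ref{eq:Bc}), the average of $\Delta y_k$ with weights $c_k/M$ is $-2u$. Jensen's
inequality gives
\begin{equation} \label{eq:jensen}
-\ddot u = \frac1M \sum_{k=1}^n c_k e^{\Delta y_k} \geq e^{-2u},
\end{equation}
with equality exactly when $y = u\,c$. In particular equality holds at $s = \eps$,
where $u(\eps) = \log\eps$.

Let $U$ solve the scalar equation with $U(\eps) = u(\eps)$ and
$\dot U(\eps) = \dot u(\eps)$. As long as $U$ exists, the difference $z = U-u$
satisfies $\ddot z \geq e^{-2u} - e^{-2U} = Kz$ for a positive continuous function
$K$. Its negative part therefore satisfies
$z^-(s) \leq \int_\eps^s (s-r) K(r) z^-(r)\, dr$, and so vanishes by Gronwall's lemma.
Thus $z \geq 0$, whence $\ddot z \geq 0$ and $\dot z \geq 0$. The bound $U \geq u$ keeps
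$\ddot U$ bounded, so $U$ exists on all of $[\eps,1]$.

It remains to bound $\dot U(1)$. The energy
$$ E = \frac{1}{2M} B(\dot y,\dot y) - \frac1M \sum_{k=1}^n c_k e^{\Delta y_k} $$
is constant, because
$M\dot E = B(\ddot y,\dot y) + \sum_k \ddot y_k\, \Delta \dot y_k = 0$. Likewise
$\dot U^2 - e^{-2U}$ is constant. By (\ref{eq:Bc}) we have
$\dot u = B(c,\dot y)/(2M)$, so the Cauchy--Schwarz inequality gives
$\dot u^2 \leq B(\dot y,\dot y)/(2M)$. Evaluating $E$ first at $s = \eps$ and then at
$s = 1$, and using (\ref{eq:jensen}), we find
$$ \dot U(1)^2 - e^{-2U(1)} = \dot u(\eps)^2 - e^{-2u(\eps)} \leq E
\leq \rho^2 - e^{-2u(1)} \leq \rho^2 - e^{-2U(1)}. $$
Hence $|\dot U(1)| \leq \rho$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:transfer}}]
{\bf The inequality:}
Take $x$ and $p$ from Proposition \ref{prop:sub}. For each $\eps$, let $y^\eps$,
$u^\eps$ and $U^\eps$ be given by Lemma \ref{lem:exist} and Proposition
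\ref{prop:average}. As $\eps \to 0$ we have $x(\eps) - y^\eps(\eps) \to 0$, so Lemma
\ref{lem:compare} gives
\begin{equation} \label{eq:first}
x_k(1) \leq y_k^\eps(1) + o(1) \qquad \mbox{for every $k$.}
\end{equation}
Also $U^\eps(\eps) - U_*(\eps) \to 0$ and $\dot U^\eps(1) \leq \rho = \dot U_*(1)$.
The case $n = 1$ of Lemma \ref{lem:compare} then gives
\begin{equation} \label{eq:second}
u^\eps(1) \leq U^\eps(1) \leq U_*(1) + o(1).
\end{equation}
Summing (\ref{eq:first}) over $k$ and letting $\eps \to 0$, we conclude that
$$ -\log G(A) = \frac1M \sum_{k=1}^n x_k(1) \leq U_*(1) = -\log \gamma(\rho). $$

{\bf The case of equality:}
Clearly (\ref{eq:extremal}) implies equality. Conversely, suppose that equality
holds. Then (\ref{eq:first}) and (\ref{eq:second}) force $y^\eps(1) \to x(1)$ and
$U^\eps(1) - u^\eps(1) \to 0$. Since $\dot y^\eps(1) = p$, continuous dependence on the
data at $s=1$ shows that $y^\eps$ converges, uniformly on some interval
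$J = [1-\delta,1]$, to the solution $y$ of (\ref{eq:toda}) with $y(1) = x(1)$ and
$\dot y(1) = p$. Put $u = \frac1M\sum_k y_k$.

Because $U^\eps - u^\eps$ is non-negative and non-decreasing, $U^\eps \to u$ uniformly
on $J$. Hence $\ddot u = -e^{-2u}$ there, so equality holds in (\ref{eq:jensen}) and
$y = u\,c$ on $J$. It follows that $x(1) = U_*(1)\,c$ and, since
$B(p,p) = 2M\rho^2$, that $p = \pm\rho\, c$.

We may now apply Lemma \ref{lem:compare} to $x$ and the solution $U_* c$. Letting
$\eps \to 0$ shows that $z = x - U_* c$ satisfies $z_k \leq 0$ on $(0,1]$. Since
$z_k(1) = 0$ and $\dot z_k(1) \leq 0$, we must have $\dot z_k(1) = 0$. Near $s = 1$,
Equation (\ref{eq:subsol}) gives $\ddot z_k \geq -C \max_j |z_j|$ for some constant
$C$, and therefore
$$ 0 \leq -z_k(s) \leq C \int_s^1 (r-s) \max_j |z_j(r)|\, dr. $$
By Gronwall's lemma, $z = 0$ on an interval ending at $1$. On that interval equality
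holds in (\ref{eq:subsol}), so $R_k = |R_k| = c_k e^{-2U_*}$. Equations
(\ref{eq:Ustar}) and (\ref{eq:Rk}) now give $q_k = \gamma(\rho)^2 c_k$ and
$d_k - d_{k-1} = 2\rho$, which is (\ref{eq:extremal}).

{\bf Existence of extremal matrices:}
Given $\rho \geq 0$, take $\lambda$ and $\gamma = \gamma(\rho)$ from (\ref{eq:gamma}),
and put $P(t) = \sinh(\lambda t)/\sinh\lambda$ and $Q(t) = P(1-t)$. Then
$P' = \rho P + \gamma Q$ and $Q' = -\rho Q - \gamma P$. Hence the functions
$X_k = \binom{n}{k} P^k Q^{n-k}$, with $X_{-1} = X_{n+1} = 0$, satisfy
$$ X_k' = \gamma\,(n-k+1) X_{k-1} + \rho\,(2k-n) X_k - \gamma\,(k+1) X_{k+1}. $$
Since $X(0) = e_0$ and $X(1) = e_n$, the matrix of this system is a transfer matrix,
and it satisfies (\ref{eq:extremal}).
\end{proof}

\section{Proof of the speed limit} \label{sec:norm}

We first bound the norm of any tridiagonal matrix in terms of the quantities $d_k$
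and $q_k$. Put $g_k = |q_k|^{1/2}$ for $1 \leq k \leq n$, and $g_0 = g_{n+1} = 0$.

\begin{lem} \label{lem:norm}
Every complex tridiagonal matrix $A$ of size $n+1$ satisfies
$$ (n+1) \|A\|^2 \geq \sum_{k=0}^n |d_k|^2 + \sum_{k=0}^n (g_k + g_{k+1})^2. $$
\end{lem}
\begin{proof}
Write $A = D+S$, where $D$ is the diagonal part. Conjugation by $\diag((-1)^k)$ shows
that $\|D-S\| = \|A\|$. By the parallelogram law,
$\|Dv\|^2 + \|Sv\|^2 \leq \|A\|^2\|v\|^2$ for every vector $v$. Take $|v_k| = 1$ for
all $k$, and choose the phases successively so that the two terms of
$(Sv)_k = A_{k,k-1}v_{k-1} + A_{k,k+1}v_{k+1}$ are aligned. Reading entries outside
the matrix as zero, we get
$$ (n+1)\|A\|^2 \geq \sum_{k=0}^n |d_k|^2
+ \sum_{k=0}^n \big( |A_{k,k-1}| + |A_{k,k+1}| \big)^2. $$
Average this with the same inequality for $A^T$. The result follows from convexity of
the square and the bound $\frac12 (|A_{k,k-1}| + |A_{k-1,k}|) \geq g_k$.
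\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:norm}}]
Let $A$ be a transfer matrix, and $\rho = \rho(A)$. The arithmetic--geometric mean
inequality, Theorem \ref{thm:transfer} and Lemma \ref{lem:tangent} give
$$ \frac1M \sum_{k=1}^n \sqrt{c_k}\, g_k \geq G(A) \geq 1 + \log G(A)
\geq \frac{5-\rho^2}{4}. $$
For $0 \leq k \leq n$ put $w_k = 2\sqrt{k(n-k)+n}$, which is at least $2\sqrt{c_k}$
and at least $2\sqrt{c_{k+1}}$. Since
$(g_k+g_{k+1})^2 \geq 2w_k(g_k+g_{k+1}) - w_k^2$, we have
$$ \sum_{k=0}^n (g_k+g_{k+1})^2 \geq 8 \sum_{k=1}^n \sqrt{c_k}\, g_k
- \sum_{k=0}^n w_k^2 \geq 10M - 2M\rho^2 - \frac23\, n(n+1)(n+5). $$
As $\sum_k |d_k|^2 \geq 2M\rho^2$, Lemma \ref{lem:norm} yields
$$ (n+1)\|A\|^2 \geq 10M - \frac23\, n(n+1)(n+5) = n^2(n+1), $$
so $\|A\| \geq n$.

For the second assertion, let $W = \diag\big(b_{n,1/2}(k)^{1/2}\big)$. Then
$W^{-1}(n\nabla_n^*)W$ is a transfer matrix. Taking transposes, its norm is that of
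$n\nabla_n$ acting on $\ell^2(b_{n,1/2})$. By \cite[Proposition 3.2]{HJY}, if
$\widetilde\nabla_n$ denotes the adjoint of $\nabla_n$ in $\ell^2(b_{n,t})$, then
$\widetilde\nabla_n \circ \nabla_n$ has eigenvalues $r(n+1-r)/(n^2t(1-t))$ for
$0 \leq r \leq n$. Taking $t = 1/2$, the norm in question is
$\max_r 2\sqrt{r(n+1-r)} \leq n+1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ahl} L.~V. Ahlfors. An extension of Schwarz's lemma.
\emph{Trans. Amer. Math. Soc.}, 43:359--364, 1938.

\bibitem{AKR} J.~M. Aldaz, O.~Kounchev and H.~Render. Bernstein operators for
exponential polynomials. \emph{Constr. Approx.}, 29:345--367, 2009.

\bibitem{BBJM} C.~M. Bender, D.~C. Brody, H.~F. Jones and B.~K. Meister. Faster than
Hermitian quantum mechanics. \emph{Phys. Rev. Lett.}, 98:040403, 2007.

\bibitem{CDEL} M.~Christandl, N.~Datta, A.~Ekert and A.~J. Landahl. Perfect state
transfer in quantum spin networks. \emph{Phys. Rev. Lett.}, 92:187902, 2004.

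\bibitem{Der} M.~Derevyagin, E.~Shteynberg, A.~deCola, A.~M. Deinhardt, M.~Meynig and
A.~Rittenberg. Perfect state transfer in $PT$-symmetric spin chains.
arXiv:2612.36223, 2026.

\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M. Samson and P.~Tetali. Displacement
convexity of entropy and related inequalities on graphs.
\emph{Probab. Theory Related Fields}, 160:47--94, 2014.

\bibitem{HJ} E.~Hillion and O.~Johnson. Discrete versions of the transport equation
and the Shepp--Olkin conjecture. \emph{Ann. Probab.}, 44(1):276--306, 2016.

\bibitem{HJY} E.~Hillion, O.~Johnson and Y.~Yu. A natural derivative on $[0,n]$ and a
binomial Poincar\'e inequality. \emph{ESAIM Probab. Stat.}, 18:703--712, 2014.
Statement numbers refer to arXiv:1107.0127.

\bibitem{Kay} A.~Kay. Perfect, efficient, state transfer and its application as a
constructive tool. \emph{Int. J. Quantum Inf.}, 8:641--676, 2010.

\bibitem{KS} Y.~Kodama and B.~Shipman. Fifty years of the finite nonperiodic Toda
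lattice: a geometric and topological viewpoint. arXiv:1802.02128, 2018.

\bibitem{MN} S.~Morigi and M.~Neamtu. Some results for a class of generalized
polynomials. \emph{Adv. Comput. Math.}, 12:133--149, 2000.

\bibitem{OC} N.~O'Connell. Geometric RSK and the Toda lattice.
\emph{Illinois J. Math.}, 57:883--918, 2013.

\bibitem{Yung} M.-H. Yung. Quantum speed limit for perfect state transfer in one
dimension. \emph{Phys. Rev. A}, 74:030303, 2006.

\bibitem{ZJS} X.~Z. Zhang, L.~Jin and Z.~Song. Perfect state transfer in
$PT$-symmetric non-Hermitian networks. \emph{Phys. Rev. A}, 85:012106, 2012.

\end{thebibliography}

\end{document}
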